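# Trade-off between size and readout gain of universal reservoir systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nodes a fixed reservoir needs in order to approximate every strictly contracting dynamical system of Barron type, when the gain (a normalized $\ell^1$ norm) of its linear readout is at most $B$. For error $\varepsilon$, state dimension $D$ and input dimension $E$, we show that the logarithm of the minimal size is
$$\varepsilon^{-\gamma}\exp\bigl(-\Theta(\sqrt{\ln(B/\varepsilon)})\bigr),\qquad \gamma=\frac{2(D+E)}{D+E+2},$$
for all gains from a constant up to $\exp(c\ln^2(1/\varepsilon))$. Thus, under any polynomial bound on the gain, no reservoir has a better exponent than a bank of candidate models from which the readout selects one. We also find the critical gain at which the size stops being exponential, including the leading constant of its logarithm.

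## 1. Introduction

A reservoir system consists of a recurrent part, which is never trained, and a linear readout, which is fitted to the task. Yasumoto and Tanaka (2024) proved that recurrent neural network (RNN) reservoirs have *uniform strong universality*: a single reservoir approximates, within a prescribed error $\varepsilon$, all contracting systems whose state maps lie in a Barron class. Their reservoir runs a covering of the class in parallel. For strictly contracting targets it has $\exp(O(\varepsilon^{-2}\ln(1/\varepsilon)))$ nodes, and they regard the result as an existence theorem. They also note that its readout is very simple, since it only selects one component.

This paper asks whether the enormous size is the price of that simplicity. We measure a readout by its *gain*, the worst-case factor by which it amplifies relative errors in the observed node values. A selector has bounded gain. Can a much smaller reservoir suffice if arbitrary linear combinations of gain, say, $\varepsilon^{-100}$ are allowed?

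Related quantitative results fall into three groups.

- Error bounds are known for particular fixed or random reservoirs (Cuchiero et al., 2022; Gonon et al., 2023, 2024; Li and Yang, 2025).
- Lower bounds are known for linear combinations of fixed features (Barron, 1993; Yehudai and Shamir, 2019; Siegel and Xu, 2024). They become exponential as the input dimension grows.
- Metric entropy has been estimated for Barron classes (Petersen and Voigtlaender, 2021) and for fading memory filters (Pan et al., 2024). Entropy limits selectors, but it allows linear combinations to use exponentially fewer nodes.

These results do not decide the question. We show that the answer is negative, even for scalar states and scalar inputs. As in Yasumoto and Tanaka (2024), our subject is representation, and training algorithms are not considered.

Section 2 gives the definitions, and Section 3 prepares two approximation tools. Section 4 determines the minimal size for moderate gain, and Section 5 finds the critical gain. Section 6 discusses the results, and Section 7 concludes. Detailed proofs are collected in the Appendices.

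Our contributions are as follows.

- We determine the exact exponent of the minimal size, and the order of the saving that gain provides (Theorem 8). The lower bound holds for arbitrary reservoirs, even in mean square under independent uniform inputs. The upper bound is attained in uniform norm by RNN reservoirs.
- For contraction rate $L$ and a sufficiently large Barron constant, we show that the size stops being exponential at $\ln B\sim E\ln^2(1/\varepsilon)/(4\ln(1/L))$ (Theorem 11).

## 2. Preliminaries

### 2.1. Notations

Fix $D,E\in\mathbb N_+$, $p\in[1,\infty]$, and positive constants $M,S,I,P,L$ with $P<S$ and $L<1$. Let $\mathcal B_S\subset\mathbb R^D$ and $\mathcal B_I\subset\mathbb R^E$ be the closed $p$-norm balls about the origin with radii $S$ and $I$, and let $\mathcal B:=\mathcal B_S\times\mathcal B_I$. We write $e_i$ for the $i$th unit vector, and
$$d:=D+E,\quad \gamma:=\frac{2d}{d+2}\in[1,2),\quad \lambda:=\ln\frac1L,\quad \Lambda:=\ln\frac1\varepsilon,\quad b:=\ln\frac B\varepsilon .$$
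Positive constants $c,C$ depend only on the fixed parameters and may change between occurrences.

Let $\mathcal U$ be the set of left-infinite input sequences $u=(\ldots,u(-1),u(0))$ in $\mathcal B_I$. A *functional* is a bounded Borel map on $\mathcal U$ with values in $\mathbb R$ or $\mathbb R^D$. We use the norms
$$\|f\|_{\sup}:=\sup_u\|f(u)\|_p,\qquad \|f\|_{\rm rms}:=(\mathbb E\|f(u)\|_p^2)^{1/2},$$
where the inputs $u(t)$ are independent and uniform on $\mathcal B_I$ in the expectation.

### 2.2. Target dynamical systems

**Definition 1 (Barron class).** A function $f:\mathcal B\to\mathbb R$ belongs to $\mathcal Z_M$ if $|f(0)|\le M$ and there is a measurable $\tilde f$ such that
$$f(z)=f(0)+\int(e^{i\omega^\top z}-1)\tilde f(\omega)\,d\omega\ \text{ on }\mathcal B,\qquad \int\sup_{z\in\mathcal B}|\omega^\top z|\,|\tilde f(\omega)|\,d\omega\le M .$$

**Assumption 2 (targets).** The class $\mathcal G$ consists of all maps $g:\mathcal B\to\mathbb R^D$ with the following properties.

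1. Every component of $g$ belongs to $\mathcal Z_M$.
2. The map $g(\cdot,v)$ is $L$-Lipschitz in the $p$-norm for every $v\in\mathcal B_I$.
3. One has $\|g(z)\|_p\le P$ on $\mathcal B$.

This is the strictly contracting class of Yasumoto and Tanaka (2024). For every $u\in\mathcal U$, the recursion $x(t)=g(x(t-1),u(t))$ has a unique solution in $\mathcal B_S$. Put $H_g(u):=x(0)$. By time invariance, approximating the filter of $g$ at all times is the same as approximating $H_g$.

Property 1 bounds the Lipschitz constant of $g$ in the input. Hence there is a constant $C_0$ such that $f=H_g$ satisfies
$$\|f\|_{\sup}\le P,\qquad \|f(u)-f(u')\|_p\le C_0\sum_{t\ge0}L^t\|u(-t)-u'(-t)\|_1. \tag{1}$$
We call a functional satisfying (1) *regular*.

We also use internal approximation (Grigoryeva and Ortega, 2018). If $\hat g:\mathcal B\to\mathcal B_S$ is uniformly within $\xi$ of $g$, then trajectories of the two maps under the same input satisfy
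$$\|\hat x(t)-x(t)\|_p\le\xi+L\|\hat x(t-1)-x(t-1)\|_p. \tag{2}$$

### 2.3. Approximating reservoir systems

An RNN reservoir has the form
$$s(t)=A_1\rho\bigl(A_2s(t-1)+A_3u(t)+a_1\bigr)+a_2,$$
where $\rho$ is the elementwise ReLU. Its *size* is the state dimension plus the number of hidden nodes. We require the echo state property (ESP) and bounded states, so that the coordinates of $s(0)$ are functionals.

More generally, a *dictionary* of size $n$ is any list $s=(s_1,\ldots,s_n)$ of real functionals. Lower bounds for dictionaries apply to every reservoir architecture and to every realization of a random reservoir.

### 2.4. Readout gain and minimal size

**Definition 3 (gain).** For $\bullet\in\{\sup,{\rm rms}\}$, the gain of a readout $W\in\mathbb R^{D\times n}$ is
$${\rm gain}_\bullet(W):=\max_i\sum_{j=1}^n|W_{ij}|\,\|s_j\|_\bullet .$$

The gain does not depend on the units in which the nodes are measured. If each node is misread by at most $\tau\|s_j\|_{\sup}$, then the largest possible change in an output coordinate is $\tau\,{\rm gain}_{\sup}(W)$.

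**Definition 4 (minimal sizes).** Let $N_\bullet(\varepsilon,B)$ be the smallest size of a dictionary $s$ such that every $g\in\mathcal G$ has a readout $W$ with
$$\|H_g-Ws\|_\bullet\le\varepsilon,\qquad {\rm gain}_\bullet(W)\le B.$$
Let $N_{\rm RNN}(\varepsilon,B)$ be the smallest size of an RNN reservoir with this property for $\bullet=\sup$.

Clearly $N_{\rm rms}\le N_{\sup}\le N_{\rm RNN}$. In this notation, Section 7.1 of Yasumoto and Tanaka (2024) gives $\ln N_{\rm RNN}(\varepsilon,S)=O(\varepsilon^{-2}\Lambda)$.

## 3. Approximation tools

### 3.1. Local coverings of the target class

Divide $[-\max\{S,I\},\max\{S,I\}]^d$ into $h^d$ congruent cubes, assigning each boundary point to one of them in a Borel manner. We call their nonempty intersections with $\mathcal B$ the *cells of level $h$*.

**Lemma 5 (local covering).** Let $h\in\mathbb N_+$ and $0<h\xi\le1/2$. For every cell $Q$ of level $h$, there is a set $\mathcal N_Q\subset\mathcal G$ such that each $g\in\mathcal G$ is uniformly within $\xi$ of a member of $\mathcal N_Q$ on $Q$, and
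$$\ln|\mathcal N_Q|\le C(h\xi)^{-\gamma}\ln^2(1/\xi).$$

For $h=1$, the exponent $\gamma$ is the known entropy exponent of the Barron class (Petersen and Voigtlaender, 2021). The local version follows by scaling. Appendix A.1 contains a full proof.

### 3.2. Realization by RNN reservoirs

**Lemma 6 (smoothing).** For small $\varepsilon$, there is a linear operator $\mathcal T$ on functionals, acting componentwise, with the following properties.

1. One has $\|\mathcal Tf\|_{\sup}\le\|f\|_{\sup}$. If $f$ is regular, then $\|\mathcal Tf-f\|_{\sup}\le\varepsilon$.
2. For any dictionary $s$ of size $n$, the functionals $\mathcal Ts_j$ are state coordinates of one RNN reservoir of size at most $n+e^{C\Lambda^2}$.
3. For each $R\in\mathbb N_+\cup\{\infty\}$, there is a dictionary of size $n_R$, where
$$\ln n_R\le E\sum_{0\le t<R}\max\{\Lambda-\lambda t,0\}+C\Lambda\ln\Lambda .$$
It represents $\mathcal Tf$ exactly, with ${\rm gain}_{\sup}\le P\sqrt{n_R}$, for every regular $f$ that depends only on the last $R$ inputs.

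The proof, in Appendix A.2, follows the classical route from trigonometric polynomials to networks (cf. Mhaskar and Micchelli, 1995). Each step is an averaging operation, so the gain does not increase. Replacing $s$ by $\mathcal Ts$ and keeping the readouts gives the following.

**Corollary 7.** $N_{\rm RNN}(2\varepsilon,B)\le N_{\sup}(\varepsilon,B)+e^{C\Lambda^2}$.

## 4. Minimal size: Moderate gain

### 4.1. Overview

Lemma 5 with $h=1$ and inequality (2) give a dictionary with selector readouts and $\ln n\le C\varepsilon^{-\gamma}\Lambda^2$. This section determines how much general linear readouts improve on it.

### 4.2. Result

**Theorem 8 (size–gain trade-off).** There are $c_0,c,C>0$ such that, for all sufficiently small $\varepsilon$ and all $S\le B\le\exp(c_0\Lambda^2)$,
$$\varepsilon^{-\gamma}e^{-C\sqrt{\ln(B/\varepsilon)}}\le\ln N_{\rm rms}(\varepsilon,B)\le\ln N_{\rm RNN}(\varepsilon,B)\le\varepsilon^{-\gamma}e^{-c\sqrt{\ln(B/\varepsilon)}} .$$
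In particular, if $B\ge S$ and $\ln B=o(\Lambda^2)$, all three minimal sizes equal $\exp(\varepsilon^{-\gamma+o(1)})$.

### 4.3. Outline of proof

#### 4.3.1. Lower bound

A state map in $\mathcal G$ can store a table of about $\delta^{-\gamma}$ bits as bumps of height $\delta$. We construct a system that uses the coarse digits of its state, together with the input, to address this table. It adds each retrieved bit into the fine digits of the state. After $R$ lookups, it outputs the parity of the retrieved bits.

Each lookup reduces the output amplitude by only a constant factor. However, it reduces the correlation available to a dictionary by a factor that depends on the ratio of $\ln n$ to the table size. The second fact is the hypercontractive bound for XOR random access codes (Ben-Aroya et al., 2008, Theorem 7), which we adapt to dictionaries. Appendix B.2 proves the following.

**Proposition 9.** For all $R\in\mathbb N_+$ and $0<\varepsilon\le B$,
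$$2+\ln N_{\rm rms}(\varepsilon,B)\ge e^{-CR}\,\varepsilon^{-\gamma}(B/\varepsilon)^{-2/R}.$$

#### 4.3.2. Upper bound

We cover $\mathcal G$ only to accuracy about $h\varepsilon$. By contraction, it then suffices to correct the last $R\approx\ln h/\lambda$ steps. Each of these steps uses $g$ on one cell of level $h$, where accuracy $\varepsilon$ is as cheap as global accuracy $h\varepsilon$. The readout does not know which cells will be visited, so it adds one correction for every possible sequence of cells. Appendix B.3 proves the following.

**Proposition 10.** Let $\varepsilon$ be small, let $h$ be an integer with $2\le h\le1/\varepsilon$, and let $R=\lceil\ln h/\lambda\rceil$. Then
$$\ln N_{\sup}(\varepsilon,P+\varepsilon h^{dR+1})\le C\Lambda^3(h\varepsilon)^{-\gamma}.$$

#### 4.3.3. Proof of Theorem 8

We have $\Lambda+\ln S\le b\le c_0\Lambda^2+\Lambda$. Taking $R=\lceil\sqrt b\rceil$ in Proposition 9 gives $2+\ln N_{\rm rms}\ge\varepsilon^{-\gamma}e^{-C\sqrt b}$. For small $c_0$, the right-hand side exceeds $\varepsilon^{-1/2}$, so the additive 2 can be absorbed.

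For the upper bound, apply Proposition 10 at accuracy $\varepsilon/2$ with $h=\lfloor e^{c\sqrt b}\rfloor$. For small $c$, this $h$ is admissible and $(dR+1)\ln h\le b/2$. The gain is then at most $P+Be^{-b/2}\le B$, because $B\ge S>P$. The factor $C\Lambda^3$ is absorbed by decreasing $c$, since $\ln\Lambda=o(\sqrt b)$. Corollary 7 completes the proof. ∎

## 5. Minimal size: Critical gain

### 5.1. Overview

By Theorem 8, the exponent starts to fall when $\ln B$ is of order $\Lambda^2$. We now find where it reaches zero.

The Barron condition itself limits the Lipschitz constant of a target. We therefore assume that $M$ is large enough for the rate $L$ to be effective. Appendix C.1 specifies a sufficient value $M_0$, which depends only on $D,E,p,S,I,P$.

### 5.2. Result

**Theorem 11 (critical gain).** Suppose that $M\ge M_0$. Let $B=\exp(\beta\Lambda^2)$ with $\beta>0$ fixed, and put
$$\beta_*:=\frac{E}{4\ln(1/L)}.$$
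The following hold as $\varepsilon\to0$.

1. If $\beta<\beta_*$, then
$$\frac13\Bigl(1-\sqrt{\beta/\beta_*}\Bigr)-o(1)\le\frac{\ln\ln N_{\sup}(\varepsilon,B)}{\Lambda}\le\frac{\ln\ln N_{\rm RNN}(\varepsilon,B)}{\Lambda}\le\gamma\sqrt{1-\beta/\beta_*}+o(1).$$
2. If $\beta>\beta_*$, then $\ln N_{\rm RNN}(\varepsilon,B)=O(\Lambda^2)$.

Thus the size is exponential in a power of $1/\varepsilon$ below $\beta_*$, and at most quasi-polynomial above it. The critical value does not depend on the state dimension.

### 5.3. Outline of proof

Part 2 follows from Lemma 6(3) with $R=\infty$ and Corollary 7, because $\ln n_\infty\le(2\beta_*+o(1))\Lambda^2$. The upper bound in part 1 uses that lemma for recent inputs and a coarse covering for older inputs (Appendix C.2).

The lower bound needs a new family of targets, since those of Section 4 contract too fast. We use a scalar system with slope almost $L$ that adds a pseudorandom phase at every step. The phase at lag $t$ resolves about $(L^t/\varepsilon)^E$ input values. It is built from few cosines, so the system remains in the Barron class. Appendix C.1 proves the following.

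**Proposition 12.** If $M\ge M_0$, then for small $\varepsilon$ and all $B\ge\varepsilon$,
$$2+\ln N_{\sup}(\varepsilon,B)\ge\Lambda^{-3}\exp\Bigl(\tfrac13\bigl(\Lambda-\sqrt{b/\beta_*}\bigr)\Bigr).$$

Substituting $b=\beta\Lambda^2+\Lambda$ gives the lower bound in part 1.

## 6. Discussion

### 6.1. Comparison with existing work

Theorem 8 lowers the exponent 2 of Yasumoto and Tanaka (2024) to $\gamma$ and shows that $\gamma$ is optimal for every polynomial gain. Their method of covering and selecting attains this exponent once the covering is chosen efficiently. Since $\gamma\to2$ as $d\to\infty$, their exponent is also the best one that is valid in all dimensions. By contrast, their construction for a single known target needs only $O(\varepsilon^{-2}\Lambda)$ nodes.

The count $e^{O(\Lambda^2)}$ in Theorem 11(2) is the familiar number of distinguishable inputs under exponentially fading memory (cf. Pan et al., 2024), and we do not claim it as new. It shows that no argument based only on linear dimension can prove Theorem 8. The new point is that every reservoir of such a size needs gain at least $\exp((\beta_*-o(1))\Lambda^2)$.

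Yehudai and Shamir (2019) showed that random features need either many nodes or large weights to fit one ReLU neuron in high dimension. Here the dimensions are fixed, and the difficulty comes from iterating one state map.

### 6.2. A case of finite-length inputs

The proof of Proposition 9 uses only the last $R(D+1)+2$ inputs, the first of which resets the state. It therefore also applies to finite inputs of at least that length. For gain $\varepsilon^{-a}$, any fixed $R>2(a+1)/\gamma$ already forces exponential size. In particular, for $D=E=1$ and bounded gain, eight time steps suffice.

## 7. Conclusion

We have determined the size exponent of uniformly strongly universal reservoirs under a bound on the readout gain, the order of the correction due to the gain, and the critical gain. For polynomial gain, the exponential size of parallel concatenation is unavoidable.

Some questions remain open. The constants $c$ and $C$ in Theorem 8 do not match, and the exact exponent for $0<\beta<\beta_*$ is unknown. The lower bound in Theorem 11 is proved only for uniform error. Finally, gain measures worst-case perturbations of the nodes, so our bounds do not describe independent node noise, which can be averaged out.

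## Appendix A. Proofs of the approximation tools

### A.1. Proof of Lemma 5

Let $\mathcal K$ be the set of functions $f(z)={\rm Re}\int(e^{i\omega^\top z}-1)\tilde f(\omega)\,d\omega$ on $[0,1]^d$ with $\int\|\omega\|_1|\tilde f|\le1$. For $0<\delta\le1/2$, we first cover $\mathcal K$ by $\exp(C\delta^{-\gamma}\ln^2(1/\delta))$ uniform balls of radius $C\delta$.

Put $K=\delta^{-2/(d+2)}$, so that $K^d=(K\delta)^{-2}=\delta^{-\gamma}$. Split $f=f_1+f_2+f_3$ according to whether $\|\omega\|_1$ lies in $[0,K]$, $(K,1/\delta]$ or $(1/\delta,\infty)$. Then $|f_3|\le2\delta$.

The Taylor polynomial of $f_1$ of degree $k=\lceil e^2K+\ln(1/\delta)\rceil$ has error at most $K^k/k!\le e^{-k}\le\delta$. It is bounded by 2 and lies in a space of dimension at most $(k+1)^d\le CK^d$. By the volume bound, these polynomials are covered by $(1+4/\delta)^{CK^d}$ balls of radius $\delta$.

Write $f_2(z)=\tau\,\mathbb E[\cos(\omega^\top z+\theta)-\cos\theta]$, where $0\le\tau\le1/K$, $\|\omega\|_1\le1/\delta$ and $\theta\in[0,2\pi]$. Following Maurey's sampling method, replace the expectation by an average of $J$ independent samples. By Hoeffding's inequality, the error at a given point exceeds $\delta$ with probability at most $2\exp(-JK^2\delta^2/8)$.

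For $J=\lceil C\delta^{-\gamma}\ln(1/\delta)\rceil$, some realization therefore has error at most $\delta$ on a grid of mesh $\delta^2$. Both functions are $1/\delta$-Lipschitz in the maximum norm, so the error is at most $3\delta$ everywhere. Round $\tau$, the phases and the frequency coordinates to multiples of $\delta$. This adds error $C\delta$ and leaves at most $(C/\delta)^{CJ}$ possibilities. The covering bound for $\mathcal K$ follows.

Now let $Q$ lie in the cube $z_0+r[0,1]^d$, where $r=2\max\{S,I\}/h$. Extend each component $g_i$ by the real part of the formula in Definition 1. Then $|g_i(z_0)|\le C$, and $z\mapsto g_i(z_0+rz)-g_i(z_0)$ belongs to $(C/h)\mathcal K$.

Take $\delta=ch\xi$ and round $g_i(z_0)$ to a multiple of $c\xi$. This covers $\mathcal G|_Q$ by the stated number of balls of radius $\xi/2$. Choose one member of $\mathcal G$ from every ball that meets $\mathcal G|_Q$. ∎

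### A.2. Proof of Lemma 6

Let $T=\lceil\Lambda/\lambda+C\rceil$. Define $v(u)=(v_0,\ldots,v_{T-1})$ by $v_t=\pi u(-t)/(2I)$. For $y\in\mathbb R^E$, let $\Pi(y)$ be the Euclidean projection onto $\mathcal B_I$ of $(2I/\pi)\arcsin(\sin y)$, computed coordinatewise. This map is Lipschitz and $2\pi$-periodic, and $\Pi(v_t)=u(-t)$. Put
$$f^\circ(v):=f(\ldots,0,0,\Pi(v_{T-1}),\ldots,\Pi(v_0)).$$

For every integer $\kappa\ge1$, there is a nonnegative trigonometric polynomial of degree at most $\kappa$ with integral 1 and first absolute moment at most $C/\kappa$ on $[-\pi,\pi]$. This is the Jackson kernel (DeVore and Lorentz, 1993, Chapter 7). Convolve $f^\circ$ with such a kernel in each coordinate of $v_t$, using $\kappa_t=\lceil CTL^t/\varepsilon\rceil$. The result is a real trigonometric polynomial $F(v)=\sum_\nu c_\nu e^{i\nu^\top v}$, bounded by $\|f\|_{\sup}$ everywhere. For regular $f$, inequality (1) gives
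$$\|F(v(u))-f(u)\|_p\le CL^T+C\sum_{t<T}L^t/\kappa_t\le\varepsilon/2 ,$$
provided that the constants in $T$ and $\kappa_t$ are large enough.

Let $k=\lceil1/\varepsilon\rceil$, and let $\varphi$ be the piecewise linear interpolant of $e^{i\theta}$ at the multiples of $2\pi/k$. The Fourier transform of the hat function gives
$$\varphi(\theta)=\sum_{j\in\mathbb Z}w_je^{i(1+jk)\theta},\qquad w_j=\frac{\sin^2(\pi/k)}{\pi^2(j+1/k)^2}.$$
Here $w_j\ge0$, $\sum_jw_j=\varphi(0)=1$, and $1-w_0\le\pi^2/(3k^2)$. Define
$$\mathcal Tf(u):=\sum_\nu c_\nu\varphi(\nu^\top v(u))=\sum_jw_jF\bigl((1+jk)v(u)\bigr).$$
The last expression is a convex combination of values of $F$. It differs from $F(v(u))$ by at most $2(1-w_0)\|f\|_{\sup}\le7\varepsilon^2\|f\|_{\sup}$. This proves part 1.

For part 3, take the real and imaginary parts of $\varphi(\nu^\top v(u))$, over the admissible frequencies $\nu$ that vanish at lags $t\ge R$. These functionals are bounded by 1, and their number is
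$$n_R=2\prod_{t<\min\{R,T\}}(2\kappa_t+1)^E,$$
which satisfies the stated bound. The Cauchy–Schwarz inequality and Parseval's identity bound the gain by $P\sqrt{n_R}$.

For part 2, note that $|\nu^\top v(u)|\le CT^2/\varepsilon$. On this range, the real and imaginary parts of $\varphi$ are combinations of a constant and $CkT^2/\varepsilon$ ReLUs. Thus a common set of $e^{C\Lambda^2}$ hidden nodes computes all $\mathcal Ts_j$ from the last $T$ inputs. Store the previous $T-1$ inputs in a delay line, using $y=\rho(y)-\rho(-y)$. The state is determined by the last $T$ inputs, so ESP holds. ∎

## Appendix B. Proofs for moderate gain

### B.1. Fourier norms

For $f\in C_c^\infty(\mathbb R^d)$, write $f(z)=\int e^{i\omega^\top z}\tilde f(\omega)\,d\omega$ and put $\|f\|_*:=\int(1+\|\omega\|_1)|\tilde f|$. This norm bounds $f$ and its first partial derivatives. Also, $f\in\mathcal Z_M$ if $\max\{1,S,I\}\|f\|_*\le M$. Hence there is $\mu>0$ such that every map whose components satisfy $\|g_i\|_*\le\mu$ belongs to $\mathcal G$. Translating frequencies gives
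$$\|f(z)\cos(\omega^\top z+\theta)\|_*\le(1+\|\omega\|_1)\|f\|_*. \tag{3}$$

Fix $\psi\in C_c^\infty((-1/2,1/2)^d)$ equal to 1 on $[-1/4,1/4]^d$.

**Lemma 13.** Let $K\ge1$, let $\mathcal A\subset\mathbb Z^d$ be finite, and let $\tau_j\in\{0,1\}$. Then
$$\Bigl\|\sum_{j\in\mathcal A}\tau_j\psi(Kz-j)\Bigr\|_*\le CK\sqrt{|\mathcal A|}.$$

*Proof.* After a change of variables, the norm is at most
$$K\int(1+\|\omega\|_1)|\tilde\psi(\omega)|\,\Bigl|\sum_j\tau_je^{-ij^\top\omega}\Bigr|\,d\omega.$$
On each period cube, the last factor has mean at most $\sqrt{|\mathcal A|}$ by Parseval's identity. The suprema of $(1+\|\omega\|_1)|\tilde\psi(\omega)|$ over these cubes are summable. ∎

### B.2. Proof of Proposition 9

**Step 1: The targets.** Choose $a\in(0,1]$ and points $o_0,\ldots,o_{D+2}$ such that the cubes $o_i+[-2a,2a]^E$ are disjoint and lie in $\mathcal B_I$. Let $\chi_i$ be smooth, supported in the $i$th cube, and equal to 1 on $U_i:=o_i+[-a,a]^E$. Let $\zeta\in C_c^\infty(\mathbb R^D)$ equal 1 on $\mathcal B_S$. For $0<\eta\le1$, put
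$$f_\eta(x,v):=\zeta(x)\Bigl[\sum_{i=1}^{D+1}\chi_i(v)x+\sum_{i=1}^D\chi_i(v)(v-o_i)_1e_i+\eta\chi_{D+2}(v)\cos(\pi x_1/\eta)e_1\Bigr].$$
By (3), the norms $\|\cdot\|_*$ of its components are bounded independently of $\eta$. Fix $\ell\le1/3$ such that $1/\ell$ is an **odd integer** and the components of $\ell f_\eta$ have norm at most $\mu/2$.

For an integer $k\ge1$ to be chosen, set
$$\alpha=\ell^Da/2,\quad K=2k/\alpha,\quad \mathcal A=\{1,\ldots,k\}^d,\quad m=k^d,$$
$$\delta=c_1k^{-1-d/2}=c_1m^{-1/\gamma},\qquad \eta=\delta\ell^{R(D+1)}.$$
For $\sigma\in\{\pm1\}^{\mathcal A}$, let $\tau_j=(1-\sigma_j)/2$ and define
$$g_\sigma(x,v):=\ell f_\eta(x,v)+\delta\sum_{j\in\mathcal A}\tau_j\,\psi\bigl(K(x,v-o_{D+1})-j\bigr)e_1 .$$
Take the constant $c_1$ small. Then every $g_\sigma$ belongs to $\mathcal G$ by Lemma 13, and $2\delta\le1/(8K)$.

The map $g_\sigma$ acts as follows.

| Input $v$ | Next state |
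|---|---|
| in $U_0$ | $0$ |
| in $U_i$, $1\le i\le D$ | $\ell(x+(v-o_i)_1e_i)$ |
| in $U_{D+1}$ | $\ell x$ plus the table term |
| in $U_{D+2}$ | $\ell\eta\cos(\pi x_1/\eta)e_1$ |

**Step 2: The output is a parity.** Assume $m\ge2R$. Consider inputs that end with the following pattern: one input in $U_0$, then $R$ rounds each visiting $U_1,\ldots,U_{D+1}$ in order, and finally $u(0)\in U_{D+2}$. Round $r$ ends at time $t_r=-1-(R-r)(D+1)$.

Let $\bar x$ be the trajectory for the table with all $\tau_j=0$. Put
$$z_r:=(\bar x(t_r-1),\,u(t_r)-o_{D+1}),\qquad Z_j:=K^{-1}(j+[-1/8,1/8]^d).$$
Let $\Omega$ be the event that the pattern occurs and $z_r\in Z_{j_r}$ for distinct addresses $j_1,\ldots,j_R\in\mathcal A$. Neither $\Omega$ nor the set $A(u):=\{j_1,\ldots,j_R\}$ depends on $\sigma$.

On $\Omega$, from the reset until time $-1$, the trajectory of $g_\sigma$ satisfies
$$x(t)-\bar x(t)=\delta\sum_{r:\,t_r\le t}\ell^{\,t-t_r}\tau_{j_r}e_1.$$
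This follows by induction. The displacement is at most $2\delta\le1/(8K)$, so lookup $r$ takes place where the bump $j_r$ equals 1 and all other bumps vanish.

Consequently $(x_1(-1)-\bar x_1(-1))/\eta=\sum_r\ell^{-r(D+1)}\tau_{j_r}$, and all coefficients in this sum are odd integers. Writing $w(u):=\cos(\pi\bar x_1(-1)/\eta)$, we obtain
$$(H_{g_\sigma}(u))_1=\ell\eta\,w(u)\prod_{j\in A(u)}\sigma_j\qquad\text{on }\Omega. \tag{4}$$

**Step 3: The addresses are uniform.** Along the pattern, $\|\bar x(t)\|_\infty\le a/2$ up to time $-1$, because $\ell\le1/3$. Condition on the inputs before a round and on that round following the pattern. If the round starts from $\bar x=y$, then after $D$ steps the $i$th coordinate is
$$\ell^Dy_i+\ell^{D-i+1}v_i,$$
where the $v_i$ are independent and uniform on $[-a,a]$. Thus $z_r$ is uniform on a box of fixed volume that contains $[-\alpha,\alpha]^d$.

Every $Z_j$ lies in $[-\alpha,\alpha]^d$ and has volume $(\alpha/8)^d/m$. Hence, whatever happened in earlier rounds of the pattern, a round follows the pattern and has address $j$ with probability $\pi_0/m$, for a constant $\pi_0>0$. It follows that $A(u)$ is uniform among the $R$-element subsets of $\mathcal A$, given $\Omega$. Since $m\ge2R$, it also follows that $\Pr(\Omega)\ge c(\pi_0/2)^R$.

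Given $\Omega$ and the addresses, $\bar x_1(-1)=\ell(z_R)_1$ is uniform on an interval of length $\ell/(4K)\ge\eta$. The function $\cos^2(\pi x/\eta)$ has mean at least $1/4$ on any such interval. Therefore
$$V^2:=\mathbb E[1_\Omega w^2]\ge\Pr(\Omega)/4\ge e^{-CR}. \tag{5}$$

**Step 4: Correlation with the dictionary.** Suppose that
$$\varepsilon\le\ell\eta V/2. \tag{6}$$
Take a dictionary of size $n$ satisfying Definition 4 for the rms norm. Discard its null members and normalize the others to have rms norm 1. Define
$$\Psi_\sigma:=1_\Omega\,w\prod_{j\in A(u)}\sigma_j,\qquad X_i(\sigma):=\mathbb E[s_i\Psi_\sigma].$$
Then $\|\Psi_\sigma\|_{\rm rms}=V$, and $\mathbb E[(H_{g_\sigma})_1\Psi_\sigma]=\ell\eta V^2$ by (4). Testing the approximation of $g_\sigma$ against $\Psi_\sigma$ gives, for every $\sigma$,
$$B\max_i|X_i(\sigma)|\ge\ell\eta V^2-\varepsilon V\ge\varepsilon V. \tag{7}$$

Each $X_i$ is a multilinear polynomial of degree $R$ in $\sigma$. Its coefficient at a set $A$ is $\mathbb E[s_iw1_{\Omega_A}]$, where $\Omega_A=\Omega\cap\{A(u)=A\}$. The square of this coefficient is at most $\Pr(\Omega_A)\,\mathbb E[s_i^21_{\Omega_A}]$. Summing over $A$ and using (5), we get, for uniform $\sigma$,
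$$\mathbb E_\sigma X_i^2\le\Pr(\Omega)\Big/\binom mR\le4V^2(R/m)^R .$$

Bonami's inequality states that a real polynomial $X$ of degree at most $R$ in independent uniform signs satisfies $\|X\|_{L^q}\le(q-1)^{R/2}\|X\|_{L^2}$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21). Take $q=2+\ln n$, so that $n^{1/q}\le e$. Then (7) yields
$$\frac{\varepsilon V}B\le\Bigl(\sum_i\mathbb E_\sigma|X_i|^q\Bigr)^{1/q}\le2eV\Bigl(\frac{qR}m\Bigr)^{R/2}.$$
Equivalently,
$$2+\ln n\ge\frac mR\,(2eB/\varepsilon)^{-2/R}. \tag{8}$$

**Step 5: Choice of $k$.** By (5) and the definition of $\eta$, condition (6) holds whenever $2R\le m\le m_*:=e^{-C_1R}\varepsilon^{-\gamma}$, for a suitable constant $C_1$.

If $m_*\ge2^{d+1}R$, take $k=\lfloor m_*^{1/d}\rfloor$. Then $m\ge2^{-d}m_*\ge2R$, and (8) proves the proposition. Otherwise $\varepsilon^{-\gamma}\le e^{CR}$, and the proposition is trivial for a large enough $C$. ∎

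### B.3. Proof of Proposition 10

Put $\xi=(1-L)\varepsilon/4$. By Lemma 5, choose a covering $\mathcal N_0\subset\mathcal G$ of radius $h\xi$ on $\mathcal B$, and a covering $\mathcal N_Q$ of radius $\xi$ on every cell $Q$ of level $h$.

**The dictionary.** Include the components of $H_{g_0}$ for every $g_0\in\mathcal N_0$. Next, consider any $g_0\in\mathcal N_0$, any cells $Q_1,\ldots,Q_R$, and any maps $f_r\in\mathcal N_{Q_r}$. Let $y_0$ be the state of $g_0$ at time $-R$, and put $y_r=f_r(y_{r-1},u(r-R))$. Include the components of the correction
$$(y_R-H_{g_0})\;1_{\|y_R-H_{g_0}\|_p\le h\varepsilon}\;\prod_{r=1}^R1_{(y_{r-1},u(r-R))\in Q_r}. \tag{9}$$
The size of the dictionary is at most
$$D|\mathcal N_0|\bigl(1+(h^d\max_Q|\mathcal N_Q|)^R\bigr).$$
Since $R\le C\Lambda$, its logarithm is at most $C\Lambda^3(h\varepsilon)^{-\gamma}$.

**The readout.** Given $g$, choose $g_0\in\mathcal N_0$ and $g_Q\in\mathcal N_Q$ that cover it. Add $H_{g_0}$ and the corrections (9) with $f_r=g_{Q_r}$, over all sequences of cells. The gain is at most $P+h^{dR}\cdot h\varepsilon$.

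**The error.** Let $\hat g$ equal $g_Q$ on each cell $Q$. Let $\hat x$ be its trajectory started from $y_0$ at time $-R$, and let $x$ be the trajectory of $g$. By (2), the states of $g_0$ and $g$ always differ by at most $h\xi/(1-L)=h\varepsilon/4$. Since $L^R\le1/h$, another use of (2) gives
$$\|\hat x(0)-x(0)\|_p\le\varepsilon/4+L^Rh\varepsilon/4\le\varepsilon/2.$$
In particular, $\|\hat x(0)-H_{g_0}(u)\|_p\le h\varepsilon$.

By induction on $r$, the product of cell indicators in (9) equals 1 for exactly one sequence, namely the sequence of cells visited by $\hat x$ and the input. For this sequence, $y_R=\hat x(0)$. The readout therefore outputs $\hat x(0)$, which is within $\varepsilon/2$ of $H_g(u)$. ∎

## Appendix C. Proofs for the critical gain

### C.1. Proof of Proposition 12

Fix $G\in C_c^\infty(\mathbb R)$ with $|G|\le P/2$, $|G'|\le1$, and $G(x)=x$ near 0. Let $\bar G\in C_c^\infty(\mathbb R^d)$ equal $G(x_1)$ on $\mathcal B$, and define
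$$M_0:=\max\{1,S,I\}(\|\bar G\|_*+1).$$

Take a dictionary of size $n$ satisfying Definition 4 for the sup norm, with its nonzero members normalized to norm 1. Put
$$q=\lceil1+\ln n\rceil,\qquad Y=\Lambda-3\ln q-8\ln\Lambda.$$
It suffices to prove
$$Y\le\lambda+\sqrt{(b+1/2)/\beta_*}, \tag{10}$$
since solving (10) for $q\le2+\ln n$ gives the proposition for small $\varepsilon$. We may assume $Y\ge\lambda$.

**Step 1: The targets.** Set
$$R=\lfloor Y/\lambda\rfloor,\quad L_1=L(1-1/\Lambda),\quad \eta=\varepsilon\Lambda^2,\quad J=\lceil16Eq^3\Lambda\rceil .$$
For $1\le t\le R$, put $K_t=\lfloor L^t/(\varepsilon q^2\Lambda^7)\rfloor=\lfloor q\Lambda e^{Y-\lambda t}\rfloor$. Since $R\le\Lambda/\lambda$, we have
$$2q\,e^{Y-\lambda t}\le K_t\le1/\varepsilon,\qquad L_1^{-t}\le CL^{-t}. \tag{11}$$

Let $a=c/\Lambda$ and $o_t=5(t+1)ae_1\in\mathbb R^E$ for $0\le t\le R$. For small $c$, the cubes $o_t+[-2a,2a]^E$ are disjoint and lie in $\mathcal B_I\setminus\{0\}$. Fix $\chi\in C_c^\infty((-2,2)^E)$ equal to 1 on $[-1,1]^E$, and let $\chi_t(v)=\chi((v-o_t)/a)$. With $\zeta$ as in Appendix B.2, scaling gives $\|\zeta(x)\chi_t(v)\|_*\le C\Lambda$.

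Choose $k_{t,l}$ uniformly from $\{0,\ldots,K_t-1\}^E$ and $\theta_{t,l}$ uniformly from $[0,2\pi]$, all independently. Define
$$\Phi_t(y):=\frac1{2q}\sum_{l=1}^J\cos(2\pi k_{t,l}^\top y+\theta_{t,l}).$$
For $\vartheta\in\{0,\pi,\pm\pi/2\}$, let $g_\vartheta:=(L_1\bar G+f_\vartheta)e_1$, where
$$f_\vartheta(x,v):=\zeta(x)\Bigl[\sum_{t=1}^R\eta L_1^{1-t}\chi_t(v)\Phi_t\Bigl(\frac{v-o_t}a\Bigr)+4\varepsilon\chi_0(v)\cos(x_1/\eta+\vartheta)\Bigr].$$

By (3), the $t$th term of $f_\vartheta$ has norm $\|\cdot\|_*$ at most
$$C\eta L^{-t}(J/q)K_t\Lambda^2\le C\Lambda^{-2}.$$
The last term has norm at most $C\varepsilon\Lambda(1+1/\eta)\le C/\Lambda$. Thus $\|f_\vartheta\|_*\le C/\Lambda$, which gives properties 1 and 3 of Assumption 2 for small $\varepsilon$.

On $\mathcal B$, the map depends on $x$ only through $x_1$, with Lipschitz constant at most $L_1+4/\Lambda^2\le L$. Hence $g_\vartheta\in\mathcal G$ for every choice of the random parameters.

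**Step 2: A large correlation.** Let $y_1,\ldots,y_R$ be independent, with $y_t$ uniform on the grid $K_t^{-1}\{0,\ldots,K_t-1\}^E$. Use the input
$$u(0)=o_0,\qquad u(-t)=o_t+ay_t\ \ (1\le t\le R),\qquad u(-t)=0\ \ (t>R).$$
The state is 0 at time $-R-1$. Afterwards $|x_1|\le C/\Lambda$, so it remains in the region where $G$ is the identity. With $\Theta(y):=\sum_t\Phi_t(y_t)$, we get $x_1(-1)=\eta\Theta$ and
$$(H_{g_\vartheta}(u))_1=L_1\eta\Theta+4\varepsilon\cos(\Theta+\vartheta).$$

Half-differences of these four outputs equal $4\varepsilon\cos\Theta$ and $4\varepsilon\sin\Theta$. Therefore $4\varepsilon e^{i\Theta}$ is within $2\varepsilon$ of a complex combination of the $s_j$ whose coefficients have $\ell^1$ norm at most $2B$. Multiplying by $e^{-i\Theta}$ and averaging gives, for every $\Phi$,
$$\max_j|\mathbb E_y[s_je^{-i\Theta}]|\ge\varepsilon/B. \tag{12}$$

**Step 3: A moment bound.** For a real function $s$ of $y$ with $|s|\le1$, expand the $2q$th power using independent copies $y^1,\ldots,y^{2q}$. Independence across $t$ gives
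$$\mathbb E_\Phi|\mathbb E_y[se^{-i\Theta}]|^{2q}\le\prod_{t=1}^R\mathbb E_{y_t^1,\ldots,y_t^{2q}}\Bigl|\mathbb E_{\Phi_t}\exp\Bigl(i\sum_z\nu_t(z)\Phi_t(z)\Bigr)\Bigr|. \tag{13}$$
Here $\nu_t(z)$ is the number of occurrences of the grid point $z$ among the first $q$ copies of $y_t$, minus the number among the last $q$ copies. The probability that $\nu_t=0$ is at most $q!K_t^{-Eq}$.

If $\nu_t\ne0$, the inner expectation is $(\mathbb Ee^{iX})^J$, where
$$X=\frac1{2q}\sum_z\nu_t(z)\cos(2\pi k^\top z+\theta)$$
and $(k,\theta)$ is distributed as $(k_{t,1},\theta_{t,1})$. The variable $X$ is symmetric and $|X|\le1$. Since $\nu_t$ is nonzero, integer-valued and sums to zero, Parseval's identity on the grid gives
$$\mathbb EX^2=\frac1{8q^2}\sum_z\nu_t(z)^2\ge\frac1{4q^2}.$$
Using $0\le\cos X\le1-X^2/4$ and (11), we obtain
$$|\mathbb Ee^{iX}|^J\le e^{-J/(16q^2)}\le e^{-Eq\Lambda}\le K_t^{-Eq}.$$
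Thus the $t$th factor in (13) is at most $(q!+1)K_t^{-Eq}\le(2q/K_t^E)^q$.

**Step 4: Conclusion.** Summing (13) over the dictionary and using (12), we get
$$(\varepsilon/B)^{2q}\le n\prod_{t=1}^R(2q/K_t^E)^q.$$
Since $n^{1/q}\le e$, inequality (11) now gives
$$2b+1\ge E\sum_{t=1}^R(Y-\lambda t)\ge\frac{E(Y-\lambda)^2}{2\lambda}=2\beta_*(Y-\lambda)^2.$$
This is (10). ∎

### C.2. Proof of the upper bound in Theorem 11(1)

Fix $\theta\in(\sqrt{1-\beta/\beta_*},1)$ and put $\xi=\varepsilon^\theta$. Take a covering $\mathcal N_0$ of $\mathcal G$ of radius $\xi$ from Lemma 5. Take a covering $\mathcal Y\subset\mathcal B_S$ of $\mathcal B_S$ of radius $\xi$, with $|\mathcal Y|\le C\xi^{-D}$. Let $R=\lceil(1-\theta)\Lambda/\lambda+C\rceil$.

For $g_0\in\mathcal N_0$, let $y_{g_0}(u)$ be the point of $\mathcal Y$ nearest to the state of $g_0$ at time $-R$, with ties broken in a fixed order. Let $V_{g,y}$ be the state of $g$ at time 0 when started from $y$ at time $-R$. This functional is regular and depends only on the last $R$ inputs. If $g_0$ covers $g$, then (2) and Lemma 6(1) give
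$$\Bigl\|H_g-\sum_{y\in\mathcal Y}1_{y_{g_0}=y}\,\mathcal TV_{g,y}\Bigr\|_{\sup}\le C\xi L^R+\varepsilon\le2\varepsilon .$$

Form a dictionary from all products of an indicator $1_{y_{g_0}=y}$ with a member of the dictionary in Lemma 6(3). We have $\ln n_R\le(2\beta_*(1-\theta^2)+o(1))\Lambda^2$. The gain is therefore at most
$$|\mathcal Y|P\sqrt{n_R}\le\exp\bigl((\beta_*(1-\theta^2)+o(1))\Lambda^2\bigr),$$
and $\beta_*(1-\theta^2)<\beta$. The logarithm of the size is at most $\varepsilon^{-\gamma\theta-o(1)}$.

Apply this construction with $\varepsilon/4$ in place of $\varepsilon$, use Corollary 7, and let $\theta$ decrease to $\sqrt{1-\beta/\beta_*}$. ∎
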